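# Constrained Assortment Optimization under the Cross-Nested Logit Model: A Single-Exponential Scheme and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained assortment optimization under the cross-nested logit model with $m$ products and $N$ overlapping nests. Le and Mai showed that any accuracy can be reached by solving a mixed-integer linear program. We give a deterministic $(1-\epsilon)$-approximation that runs in time $(C/\epsilon^4)^N\Lambda_1\cdots\Lambda_N$ times a polynomial of fixed degree. Here $C$ is an absolute constant and $\Lambda_n$ is at most logarithmic in the range of the total weight of nest $n$. The scheme exactly satisfies one knapsack constraint together with any constraints given by a decision diagram. For bounded ranges and fixed $\epsilon$, it takes polynomial time with $O(\log m)$ nests, and this threshold is optimal under Gap-ETH. Under SETH, the exponent of $\Lambda_1\cdots\Lambda_N$ cannot be lowered. Under ETH, the exponent of $1/\epsilon$ must be linear in $N$. For arbitrary linear constraints, we also obtain Le and Mai's guarantee with exponentially fewer auxiliary variables and constraints per nest. Both methods extend to customer mixtures and discrete pricing.

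**Key words:** constrained assortment optimization, cross-nested logit, discretization, approximation schemes.

## 1. Introduction

A retailer who chooses which products to display must anticipate how customers substitute among them. The cross-nested logit (CNL) model describes substitution through nests that may overlap, so that a product can compete with one group of products on color and with another on fabric. The overlap makes revenue maximization difficult, because each decision affects several nests at once.

The main theorem of Le and Mai (2023, Theorem 2) approximates this problem within a factor $(1-\epsilon)/(1+\epsilon)$. They divide the range $[L_n,U_n]$ of the total weight of nest $n$ into $K_n$ intervals. This leads to a mixed-integer linear program (MILP) with $\sum_nK_n$ auxiliary binary variables and order $m\sum_nK_n$ constraints. The theorem does not bound the time needed to solve it.

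Standard rounding methods give polynomial time for fixed $N$, but their tables have order $(m/\epsilon)^{2N}$ entries. The reason is that the rounding errors of $m$ products add up. In this paper we show how to prevent that accumulation, and we prove that the resulting dependence on the nests is essentially the best possible.

### 1.1. Our Contributions

**A single-exponential approximation scheme.** Let
$$\Lambda_n=\min\{m+1,\ 1+\lceil\log_2(U_n/L_n)\rceil\},\qquad \Lambda=\prod_{n}\Lambda_n .$$
Theorem 2 finds a $(1-\epsilon)$-optimal assortment in time $(C/\epsilon^4)^N\Lambda$ times a polynomial whose degree does not depend on $N$ or $\epsilon$. The idea is to round the weights of a product at random, but only *after* deciding to offer it. The optimizer then cannot select products for their favorable rounding errors, and $O(1/\epsilon^2)$ grid points per coordinate suffice for any $m$ and $N$. The final algorithm is deterministic.

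**Matching lower bounds.** Theorem 1 shows that, under standard hypotheses, each factor is needed even with a single knapsack constraint. The exponent of $\Lambda$ is exactly optimal. The other two exponents are optimal up to constant factors.

**A logarithmic-size MILP.** Theorem 2 needs a decision diagram for the constraints, which can be exponentially large for an arbitrary linear system. Theorem 3 has no such restriction. In the full setting of Le and Mai's theorem, it uses only $O(\log(2+\epsilon^{-1}\ln(U_n/L_n)))$ auxiliary variables and constraints for nest $n$.

**Extensions.** Mixtures of CNL models are included throughout. We also treat discrete prices and the overlapping capacity constraints in Le and Mai's experiments.

The results are theoretical. We have not optimized constants and make no claim about solver performance.

### 1.2. Literature Review

The journal version of the source paper (Le and Mai 2024) proves NP-hardness with two nests and rules out constant-factor approximation in general. Zhang et al. (2025) give exact and heuristic methods for a cardinality constraint. Pham and Mai (2026) give exact branch-and-cut methods for general linear constraints and mixtures. These methods do not have polynomial running-time guarantees. For disjoint nests and a capacity constraint, Segev (2022) gives a fully polynomial scheme.

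The closest algorithmic results are the framework of Mittal and Schulz (2013) for objectives built from a fixed number of linear functions, and the schemes of Désir et al. (2022) for capacitated logit mixtures. Applied to the $2N$ sums that determine CNL revenue, their rounding leads to the $(m/\epsilon)^{2N}$ table mentioned above. We therefore do not claim polynomial time for fixed $N$ as new. Our improvement is to remove $m$ from the base of that power without putting $\log m$ or $N$ in its place. Logit mixtures are a special case of our model, so the improvement applies to them too. Brinkop et al. (2025) give an efficient scheme for integer programs with a fixed number of rows that may be slightly violated. Bamas et al. (2025) add approximately satisfied packing constraints to dynamic programs.

Several of our tools come from earlier work. Mean-preserving discretization is classical in stochastic control (Kushner and Dupuis 2001) and was analyzed against adaptive policies for stochastic knapsack (Bhalgat et al. 2011, Li and Yuan 2013). Chen et al. (2008) use randomized discretization for constrained shortest paths. We combine this idea with pessimistic estimators (Raghavan 1988) and step-function value tables (Halman et al. 2009).

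Our MILP uses the linearization of Glover (1975). A logarithmic number of binary variables is already available from Vielma and Nemhauser (2011), whose formulations keep a continuous variable for each breakpoint. Our reductions use the digit encoding of Karp (1972), variable grouping as in Pătraşcu and Williams (2010), and consistency through inequalities as in Marx and Sidiropoulos (2014).

### 1.3. Organization

Section 2 states the problem and the lower bounds. Section 3 develops the discretization. Section 4 gives the approximation scheme and the MILP. Section 5 treats prices and overlapping capacities, and Section 6 concludes. The appendix proves the lower bounds.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. Inequalities, floors and positive parts of vectors are taken coordinatewise. For a probability vector $\theta$, let $\|y\|_\theta=\sum_j\theta_j|y_j|$.

## 2. Assortment Optimization under the CNL Model

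### 2.1. Problem Formulation

Product $i\in[m]$ has revenue $r_i\ge0$ and weight $a_{in}\ge0$ in nest $n\in[N]$. In Le and Mai's notation, $a_{in}=\alpha_{in}v_i$. Every nonnegative matrix arises in this way, with $v_i=\sum_na_{in}$. Nest $n$ has no-purchase weight $v_{0n}\ge0$ and dissimilarity parameter $\sigma_n\in[0,1]$. For an assortment $x\in\{0,1\}^m$, put
$$W_n(x)=v_{0n}+\sum_ia_{in}x_i,\qquad R_n(x)=\sum_ir_ia_{in}x_i .$$

To include mixtures, we partition the nests into customer classes $\mathcal N_1,\dots,\mathcal N_T$ with probabilities $\pi_t>0$. Thus $N$ counts the nests of all classes, and $T=1$ is the ordinary CNL model. The problem is
$$F^*=\max_{x\in\mathcal X}\Big\{F(x)=\sum_nR_n(x)\,g_n(W(x))\Big\},\tag{Assort}$$
where
$$g_n(w)=\frac{\pi_t\,w_n^{\sigma_n-1}}{\sum_{n'\in\mathcal N_t}w_{n'}^{\sigma_{n'}}}\qquad(n\in\mathcal N_t).$$
The data are rational and $\mathcal X$ is nonempty. As in the source paper, we have bounds $0<L_n\le W_n(x)\le U_n$ valid on $\mathcal X$. When $v_{0n}>0$, one may take $L_n=W_n(\mathbf 0)$ and $U_n=W_n(\mathbf 1)$.

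Since $\sigma_n\in[0,1]$, for every $\beta\ge1$,
$$0<w\le w'\le\beta w\quad\Longrightarrow\quad\beta^{-2}g_n(w)\le g_n(w')\le g_n(w).\tag{1}$$

### 2.2. Representation of the Constraints

Finding any binary solution of an arbitrary system $Ax\le b$ is NP-hard, so a running-time bound must account for the constraints. We use decision diagrams (see Bergman et al. 2016).

A *decision diagram* $\mathcal D$ is a directed graph with layers $0,\dots,m$ and a single root in layer $0$. Each arc goes from some layer $i-1$ to layer $i$ and is labeled with a value of $x_i$. Except in Theorem 3, we take
$$\mathcal X=\{x:\ x\text{ labels a path of }\mathcal D\text{ from the root to layer }m,\ \ c^\top x\le B\}.\tag{2}$$
Here $c\in\mathbb Z_{\ge0}^m$ and $B\in\mathbb Z_{\ge 0}$ are written in binary. We let $|I|$ be the input length, including $\mathcal D$.

Every linear system has a diagram whose nodes record partial row sums. It has polynomial size for a fixed number of rows with polynomially bounded integer coefficients of either sign. One may also add any number of cardinality constraints on disjoint groups, by listing each group consecutively and keeping one counter.

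### 2.3. Lower Bounds

We use the following hypotheses for deterministic algorithms.

- **SETH** (Impagliazzo and Paturi 2001). For every $\delta>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.
- **ETH**, in the form given by sparsification (Impagliazzo et al. 2001). For some $\delta_0>0$, 3-SAT with $\mu$ clauses cannot be solved in time $O(2^{\delta_0\mu})$.
- **Gap-ETH** (Dinur 2016, Manurangsi and Raghavendra 2017). For some $\delta_0,\beta_0>0$, no $O(2^{\delta_0\mu})$-time algorithm distinguishes satisfiable 3-CNF formulas with $\mu$ clauses from those in which every assignment violates at least $\beta_0\mu$ clauses.

**Theorem 1.** *Restrict (Assort) to one customer class, $\sigma_n=1/2$ for all $n$, and a single knapsack constraint.*

*(a) Under SETH, no $(1-\epsilon)$-approximation scheme runs in time $f(N,\epsilon)\Lambda^{1-\delta}|I|^\kappa$, for any function $f$ and constants $\delta,\kappa>0$.*

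*(b) Under ETH, there is $\delta>0$ such that, for every fixed $N\ge2$, no such scheme runs in time $\epsilon^{-\delta N}\operatorname{poly}(|I|)$.*

*(c) Under Gap-ETH, there are $\epsilon_0,\delta>0$ such that no $(1-\epsilon_0)$-approximation runs in time $2^{\delta N}\operatorname{poly}(|I|)$. If $\bar N(m)/\log m\to\infty$, none runs in polynomial time on the instances with $N\le\bar N(m)$.*

*Parts (b) and (c) hold even when $U_n/L_n\le8$ for all $n$.*

The proof is in the appendix.

## 3. Discretization and Approximation

Subsection 3.1 reduces (Assort) to matching $2N$ linear forms in a weighted average sense. Subsection 3.2 solves this matching problem on a coarse grid.

### 3.1. Approximation Approach

The first lemma shows that the nests need to be accurate only on average.

**Lemma 1.** *Let $x^*\in\mathcal X$ have $F(x^*)>0$, and write $W_n^*=W_n(x^*)$, $R_n^*=R_n(x^*)$ and $g_n^*=g_n(W^*)$. There is a probability vector $\varphi$ such that, for all $x\in\mathcal X$,*
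$$F(x)\ge F(x^*)-\sum_ng_n^*|R_n(x)-R_n^*|-2F(x^*)\sum_n\varphi_n\frac{|W_n(x)-W_n^*|}{W_n^*}.$$

*Proof.* For $n\in\mathcal N_t$, define
$$e_n=\frac{|W_n(x)-W_n^*|}{W_n^*},\qquad p_n=\frac{(W_n^*)^{\sigma_n}}{\sum_{n'\in\mathcal N_t}(W_{n'}^*)^{\sigma_{n'}}},\qquad\bar e_t=\sum_{n\in\mathcal N_t}p_ne_n .$$
We have $W_n(x)^{\sigma_n-1}\ge(W_n^*)^{\sigma_n-1}/(1+e_n)$ and $W_n(x)^{\sigma_n}\le(1+e_n)(W_n^*)^{\sigma_n}$. Hence $g_n(W(x))\ge\beta_ng_n^*$, where
$$\beta_n=\frac1{(1+e_n)(1+\bar e_t)}\in[1-e_n-\bar e_t,\ 1].$$
It follows that
$$R_n(x)g_n(W(x))\ge(1-e_n-\bar e_t)R_n^*g_n^*-g_n^*|R_n(x)-R_n^*|.$$
Summing over $n$ gives the claim with
$$\varphi_n=\frac{R_n^*g_n^*+p_n\sum_{n'\in\mathcal N_t}R_{n'}^*g_{n'}^*}{2F(x^*)}\qquad(n\in\mathcal N_t).$$
These numbers are nonnegative, sum to one and do not depend on $x$. ∎

**Lemma 2.** *Let $f(x)=f_0+\sum_if_ix_i$ have nonnegative coefficients. One can list $m+1$ numbers in polynomial time such that, for every $x\in\{0,1\}^m$, one of them lies in $[f(x),2f(x)]$.*

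*Proof.* Relabel so that $f_1\le\dots\le f_m$, and list the sums $S_k=f_0+\dots+f_k$. Let $k$ be least with $S_k\ge f(x)$. If $k=0$, then $S_0=f(x)$. Otherwise $f(x)>S_{k-1}$, so $x$ contains a product of index at least $k$. Then $f_k\le f(x)$ and $S_k=S_{k-1}+f_k\le2f(x)$. ∎

Call $(y,\theta)$ a *trial of dimension $D$* if $y=(y_1,\dots,y_D)$ consists of linear forms in $x$ with nonnegative rational coefficients and $\theta\in\mathbb Q^D$ is a probability vector.

**Proposition 1.** *One can enumerate at most $(m+1)16^N\Lambda$ trials of dimension $2N$, in time $16^N\Lambda\operatorname{poly}(|I|)$, with the following property. For every $x^*\in\mathcal X$ with $F(x^*)>0$, some trial satisfies $y(x^*)\in[0,1]^{2N}$ and*
$$F(x)\ge\big(1-64\,\|y(x)-y(x^*)\|_\theta\big)F(x^*)\qquad\text{for all }x\in\mathcal X.\tag{3}$$

*Proof.* Let $\Gamma_n$ be the shorter of two lists: the positive numbers that Lemma 2 gives for $W_n$, and the numbers $2^jL_n$ with $0\le j\le\lceil\log_2(U_n/L_n)\rceil$. Then $|\Gamma_n|\le\Lambda_n$, and $\Gamma_n$ meets $[W_n^*,2W_n^*]$.

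Let $\mathcal K$ be the set of vectors of $N$ positive integers with sum $2N$, so $|\mathcal K|\le4^N$. Every nonnegative vector $\rho$ with sum at most one satisfies $N\rho\le k$ for some $k\in\mathcal K$. To see this, start from $k_n=\lfloor N\rho_n\rfloor+1$ and increase one entry if necessary.

For each $w\in\prod_n\Gamma_n$, compute rationals $\gamma_n\in[g_n(w)/2,\,g_n(w)]$ of polynomial length. Apply Lemma 2 to the linear form $\sum_n\gamma_nR_n(x)$. For each positive number $\tau$ in its list and each $k,l\in\mathcal K$, output the trial
$$y_n(x)=\frac{N\gamma_nR_n(x)}{k_n\tau},\qquad y_{N+n}(x)=\frac{W_n(x)-v_{0n}}{w_n},\qquad\theta_n=\frac{k_n}{4N},\qquad\theta_{N+n}=\frac{l_n}{4N}.$$
This gives the stated number of trials.

Given $x^*$, choose $w$ with $W^*\le w\le2W^*$. By (1), $\gamma_n\le g_n^*\le8\gamma_n$. We can therefore choose $\tau$ with
$$0<\sum_n\gamma_nR_n^*\le\tau\le2\sum_n\gamma_nR_n^*\le2F(x^*).$$
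Choose $k,l\in\mathcal K$ with $k_n\ge N\gamma_nR_n^*/\tau$ and $l_n\ge N\varphi_n$. Then $y(x^*)\in[0,1]^{2N}$. Writing $\Delta_j=|y_j(x)-y_j(x^*)|$, we obtain
$$g_n^*|R_n(x)-R_n^*|\le\frac{8k_n\tau}{N}\Delta_n\le64F(x^*)\,\theta_n\Delta_n,$$
$$2\varphi_n\frac{|W_n(x)-W_n^*|}{W_n^*}\le16\,\theta_{N+n}\Delta_{N+n}.$$
Lemma 1 now gives (3). ∎

### 3.2. Discretization Procedure

We will count down from a target while products are added. For each form we keep a true residual $s$ and an integer residual $z$ that is updated with randomly rounded coefficients. The function
$$\psi(z,s)=(z-s)^2+s$$
charges the rounding variance to the decrease in $s$. The total error is then controlled by the size of the target, regardless of the number of products.

**Lemma 3.** *Let $z,s,u\ge0$, and let $\omega$ be uniform on $[0,1)$. Put $z'=(z-\lfloor u+\omega\rfloor)_+$ and $s'=(s-u)_+$. Then $\mathbb E\,\psi(z',s')\le\psi(z,s)$.*

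*Proof.* Let $u'=\min\{u,s\}$ and $\xi'=\lfloor u'+\omega\rfloor$, so that $s'=s-u'$. The variable $\xi'$ has mean $u'$. Its variance is at most the fractional part of $u'$, and hence at most $u'$.

We claim that $|z'-s'|\le|z-\xi'-s'|$. If $u\le s$, this holds because $t\mapsto t_+$ is 1-Lipschitz and fixes $s'$. If $u>s$, it holds because $s'=0$ and $0\le z'\le(z-\xi')_+$.

Thus $\mathbb E(z'-s')^2\le(z-s)^2+u'$. Adding $s'=s-u'$ proves the lemma. ∎

**Proposition 2.** *Let $\mathcal X$ have the form (2), let $(y,\theta)$ be a trial of dimension $D$, and let $h$ be a positive integer. One can deterministically list at most $(h^2+1)^D$ members of $\mathcal X$ such that, for every $x^*\in\mathcal X$ with $y(x^*)\in[0,1]^D$, some listed $x$ satisfies*
$$\|y(x)-y(x^*)\|_\theta\le7/h.$$
*The time is $(4h^2+4)^D$ times a polynomial in $h$ and the length of the data.*

*Proof.* Put $q=h^2$ and write $q\,y(x)=\sum_ix_iu_i$ with $u_i\in\mathbb Q_{\ge0}^D$. If a coordinate of $u_i$ exceeds $q$, delete all arcs that set $x_i=1$. This does not remove any $x^*$ covered by the statement.

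For a target $z^0\in Z=\{0,\dots,q\}^D$, define
$$\Phi(x,z^0)=\sum_ix_i\,\theta^\top u_i+2\,\theta^\top\big(z^0-q\,y(x)\big)_+ .$$
The identity $|t|=t+2(-t)_+$ gives
$$\Phi(x,z^0)=\|q\,y(x)-z^0\|_\theta+\theta^\top z^0.\tag{4}$$

Let $\xi_i$ be the random vector with coordinates $\lfloor u_{ij}+\omega_{ij}\rfloor$, where the $\omega_{ij}$ are independent and uniform on $[0,1)$. It has at most $2^D$ outcomes of positive probability. Define
$$\Psi(z,s)=\frac1h\sum_j\theta_j\psi(z_j,s_j).$$
Since $z^0_j\le h^2$ and $2|t|\le t^2/h+h$, for all $z,s\ge0$ we have
$$\Psi(z^0,z^0)\le h,\qquad|2\theta^\top z-2\theta^\top s|\le\Psi(z,s)+h.\tag{5}$$

*Step 1: the value table.* A state consists of a node $\mathsf v$ of $\mathcal D$, a residual $z\in Z$ and an integer remaining budget $b$. In layer $m$, let $V(\mathsf v,z,b)=2\theta^\top z$ if $b\ge0$, and $+\infty$ otherwise. In layer $i-1$, let $V(\mathsf v,z,b)$ be the following quantity, rounded up to a multiple of $1/m$:
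$$\min_{\text{arcs }\mathsf v\to\mathsf v'\text{ with label }\ell}\Big\{\ell\,\theta^\top u_i+\mathbb E\,V\big(\mathsf v',\,(z-\ell\xi_i)_+,\,b-\ell c_i\big)\Big\}.\tag{6}$$
An empty minimum is $+\infty$.

By induction, $V(\mathsf v,z,\cdot)$ is nonincreasing and its finite values lie in $[0,(m+2)q+1]$. It is therefore a step function with $O(m^2q)$ steps. Its breakpoints are integers between $0$ and $\sum_ic_i$, and we store only the steps. Computing (6) requires shifting and averaging at most $2^D$ such functions per arc, and then taking a minimum. The whole table can thus be computed exactly in the stated time.

*Step 2: an upper bound on the table.* Follow the path of $x^*$. Start with $s^0=z^0$ and set
$$z^i=(z^{i-1}-x_i^*\xi_i)_+,\qquad s^i=(s^{i-1}-x_i^*u_i)_+ .$$
Then $s^m=(z^0-q\,y(x^*))_+$. Lemma 3 and (5) give $\mathbb E\,\Psi(z^m,s^m)\le h$. The path respects the budget, and the $m$ upward roundings add at most one in total. By (6) and (5),
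$$V(\text{root},z^0,B)\le\sum_ix_i^*\theta^\top u_i+2\,\mathbb E\,\theta^\top z^m+1\le\Phi(x^*,z^0)+2h+1.\tag{7}$$

*Step 3: extracting an assortment.* For each $z^0$ with $V(\text{root},z^0,B)<\infty$, start at that state with true residual $s^0=z^0$. At stage $i$:

1. Take an arc that attains the minimum in (6), and let $x_i$ be its label.
2. Subtract $x_ic_i$ from the budget and set $s^i=(s^{i-1}-x_iu_i)_+$.
3. Among the outcomes $z^i=(z^{i-1}-x_i\xi_i)_+$ of positive probability, choose one that minimizes $V_i+\Psi(z^i,s^i)$, where $V_i$ is the table value of the resulting state.

A minimum is at most an average. Hence (6) and Lemma 3 imply
$$x_i\theta^\top u_i+V_i+\Psi(z^i,s^i)\le V_{i-1}+\Psi(z^{i-1},s^{i-1}),$$
where $V_0=V(\text{root},z^0,B)$. In particular $V_m$ is finite, so $x\in\mathcal X$ and $V_m=2\theta^\top z^m$. We add $x$ to the list. Summing over the stages and using (5) and (7),
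$$\begin{aligned}\Phi(x,z^0)&\le\sum_ix_i\theta^\top u_i+V_m+\Psi(z^m,s^m)+h\\&\le V_0+2h\\&\le\Phi(x^*,z^0)+4h+1.\end{aligned}$$

*Step 4: the right target.* Take $z^0=\lfloor q\,y(x^*)\rfloor$. Its table value is finite by (7), and $\|q\,y(x^*)-z^0\|_\theta\le1$. By (4), the assortment listed for this target satisfies $\|q\,y(x)-z^0\|_\theta\le4h+2$. Therefore
$$\|y(x)-y(x^*)\|_\theta\le\frac{4h+3}{h^2}\le\frac7h.\qquad∎$$

## 4. Solving the Assortment Problem

### 4.1. The Approximation Scheme

**Theorem 2.** *There is an absolute constant $C$ and a deterministic algorithm that, given an instance of (Assort) with constraints (2) and $\epsilon\in(0,1)$, returns $\widehat x\in\mathcal X$ with $F(\widehat x)\ge(1-\epsilon)F^*$. Its running time is*
$$\Big(\frac{C}{\epsilon^4}\Big)^{N}\cdot\prod_{n\in[N]}\Lambda_n\cdot\operatorname{poly}(|I|,1/\epsilon),$$
*where the degree of the polynomial is an absolute constant.*

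*Proof.* A shortest path in $\mathcal D$ with respect to $c$ gives one feasible candidate, which suffices if $F^*=0$. Let $h=\lceil896/\epsilon\rceil$. Apply Proposition 2 to every trial of Proposition 1, and add all listed assortments as candidates.

If $F^*>0$, take $x^*$ optimal. By (3), some candidate has revenue at least $(1-448/h)F^*\ge(1-\epsilon/2)F^*$.

For each candidate $x$, compute a rational number in $[(1-\epsilon/2)F(x),\,F(x)]$. This takes polynomial time, since $F$ involves only sums, products, quotients and powers of nonnegative numbers. Return the candidate with the largest computed value. Its revenue is at least $(1-\epsilon/2)^2F^*\ge(1-\epsilon)F^*$.

There are at most $(m+1)16^N\Lambda$ trials. Each takes time $(4h^2+4)^{2N}\operatorname{poly}(|I|,1/\epsilon)$, which gives the bound. ∎

**Corollary 1.** *For fixed $\epsilon$, the algorithm takes polynomial time in each of these cases:*

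- *$U_n/L_n=O(1)$ for all $n$, and $N=O(\log m)$;*
- *$U_n/L_n\le m^{O(1)}$ for all $n$, and $N=O(\log m/\log\log m)$.*

*For any $N$ and $\epsilon$, if $U_n/L_n\le m^{O(1)}$ for all $n$, it takes time $(2N/\epsilon)^{O(N)}\operatorname{poly}(|I|)$.*

*Proof.* Bounded ratios give $\Lambda_n=O(1)$, and polynomial ratios give $\Lambda_n=O(\log m)$. For the last claim, use $(\ln m)^N\le N!\,m$. ∎

By Theorem 1(c), the bound $N=O(\log m)$ in the first case is the best possible under Gap-ETH.

### 4.2. Mixed-Integer Linear Program Reformulation

We now allow any nonempty set $\mathcal X=\{x\in\{0,1\}^m:Ax\le b\}$. As in the source paper, the coefficients of the program may be real numbers.

**Theorem 3.** *For every $\epsilon\in(0,1)$, there is an explicit MILP that adds*
$$O\Big(\sum_{n\in[N]}\log\Big(2+\frac{\ln(U_n/L_n)}{\epsilon}\Big)\Big)$$
*variables and constraints to the description of $\mathcal X$. Each of its optimal solutions gives $\widehat x\in\mathcal X$ with $F(\widehat x)\ge(1-\epsilon)F^*$.*

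*Proof.* Let $\beta=1+\epsilon/2$ and $J_n=\big\lceil\log_2\big(1+\lceil\log_\beta(U_n/L_n)\rceil\big)\big\rceil$. Introduce binary variables $z_{nj}$ for $0\le j<J_n$, and write
$$\widehat W_n=L_n\,\beta^{\sum_j2^jz_{nj}}.$$

Let $u$ be an affine expression with $0\le u\le\bar u$, and let $p$ be a real number. The product $u\widehat W_n^{\,p}$ is the last term of the recursion
$$u_0=L_n^pu,\qquad u_{j+1}=u_j+(\beta^{p2^j}-1)s_j,\qquad s_j=z_{nj}u_j\qquad(0\le j<J_n).$$
Every $u_j$ lies in $[0,M]$, where $M=\bar uL_n^p\max\{1,\beta^{p2^{J_n}}\}$. So $s_j=z_{nj}u_j$ can be replaced exactly by
$$0\le s_j\le Mz_{nj},\qquad0\le u_j-s_j\le M(1-z_{nj}).$$

Apply this construction with $(u,p)$ equal to $(1,1)$, to $(R_n(x),\sigma_n-1)$ and to $(\lambda_t,\sigma_n)$. It linearizes the following program with $O(1+J_n)$ variables and constraints per nest:
$$\begin{aligned}\max\quad&\sum_t\pi_t\lambda_t\\\text{subject to}\quad&\sum_{n\in\mathcal N_t}\lambda_t\widehat W_n^{\sigma_n}\le\sum_{n\in\mathcal N_t}R_n(x)\widehat W_n^{\sigma_n-1}&&\forall t,\\&0\le\lambda_t\le\max_ir_i&&\forall t,\\&W_n(x)\le\widehat W_n&&\forall n,\\&x\in\mathcal X.\end{aligned}$$

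The upper bound on $\lambda_t$ follows from the other constraints, because $R_n(x)\le\widehat W_n\max_ir_i$. Hence, for fixed feasible $x$ and $z$, the best objective value is $\sum_nR_n(x)g_n(\widehat W)$. By (1), this is at most $F(x)$.

For an optimal assortment $x^*$, we can choose $z$ with $W(x^*)\le\widehat W\le\beta W(x^*)$. By (1), the program has value at least $\beta^{-2}F^*\ge(1-\epsilon)F^*$. ∎

For fixed $\sigma_n\in(0,1)$, a second-order expansion of the lower bound in Le and Mai (2023, Theorem 4) gives $K_n=\Omega(\ln(U_n/L_n)/\sqrt\epsilon)$. Theorem 3 therefore replaces their order $mK_n$ variables and constraints per nest by $O(\log(1+K_n))$. This does not conflict with their optimality theorem, which counts interpolation intervals rather than the size of a formulation.

## 5. Joint Pricing and Overlapping Capacities

Suppose that each offered product takes one of $P$ prices, with weights that depend arbitrarily on the price. Following Le and Mai, treat each product–price pair as a separate product with the original knapsack size. Replace each 0-arc of $\mathcal D$ by a path of $P$ zeros. Replace each 1-arc by a diagram of size $O(P)$ whose paths spell the $P$ unit vectors. Theorem 2 then applies to the expanded instance. Theorem 3 applies after adding the linear constraints that allow at most one price per product.

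Many overlapping capacity constraints can make a diagram large. They can instead be handled directly.

**Corollary 2.** *Let $\mathcal X$ have the form (2) and be closed under removing products. Add $d\ge1$ constraints $\sum_{i\in G_j}x_i\le b_j$, where the sets $G_j$ are arbitrary and the $b_j$ are positive integers. A $(1-\epsilon)$-optimal assortment satisfying all constraints can be found in time $(2d/\epsilon)^{O(N+d)}\Lambda\operatorname{poly}(|I|)$.*

*Proof.* Let $x^*$ be optimal under all the constraints. We may assume $F(x^*)>0$, since the empty assortment is a feasible candidate. In each trial of Proposition 1, halve the weights and append the forms $\sum_{i\in G_j}x_i/b_j$, each with weight $1/(2d)$. The new forms are at most one at $x^*$.

Apply Proposition 2 over $\mathcal X$. For the trial that satisfies (3), it lists an $x$ with
$$F(x)\ge(1-896/h)F(x^*),\qquad\sum_{j\in[d]}\Delta_j\le14d/h,$$
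where $\Delta_j$ is the absolute error in the $j$th new form.

Let $\rho_i=x_ir_i\sum_na_{in}g_n(W(x))$ be the revenue from product $i$, so that $\sum_i\rho_i=F(x)$. For each violated constraint $j$, mark as many offered products in $G_j$ as the excess, choosing those with the smallest $\rho_i$. They form at most a fraction $\Delta_j$ of the offered products in $G_j$, so their revenue is at most $\Delta_jF(x)$.

Remove all marked products. The result is feasible, and no $g_n$ decreases. Its revenue is therefore at least $(1-14d/h)F(x)$.

Take $h=\lceil(1792+28d)/\epsilon\rceil$, so that the total relative loss is at most $\epsilon/2$. Repair every listed assortment and select among the results as in Theorem 2. If the $\rho_i$ are computed only within a factor of two, the repair loss at most doubles, and doubling $h$ compensates for this. ∎

With $d=N+1$, this covers one capacity for each nest together with an overall capacity, as in Le and Mai's experiments.

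## 6. Conclusion

Rounding after each decision allows CNL assortments to be optimized on a grid whose resolution is independent of the numbers of products and nests. Under the stated hypotheses, the resulting scheme has the optimal exponent on $\Lambda$ and handles the largest possible order of nests in polynomial time when weight ranges are bounded. For arbitrary linear constraints, the same revenue guarantee follows from a MILP of logarithmic size per nest.

Two questions remain open. One is the best constant in the exponent of $\epsilon^{-4N}$. The other is whether the factor $\Lambda$ is needed for unconstrained instances whose dissimilarity parameters are bounded away from zero.

## Appendix. Proof of Theorem 1

Auxiliary symbols below are local to each construction.

### A.1. Removing the Denominator

**Lemma 4.** *Consider $N'$ nests with $v_{0n}>0$, revenues $r_i>0$ and a rational vector $p\ge0$. Let*
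$$H(x)=p^\top x+\sum_{n\in[N']}\frac{R_n(x)}{\sqrt{W_n(x)}}.$$
*For rational $\epsilon\in(0,1/3)$, one can build in polynomial time a one-class CNL instance with $N'+1$ nests, all with $\sigma_n=1/2$, such that every $(1-\epsilon)$-optimal assortment is $(1-3\epsilon)$-optimal for $H$ over the same feasible set. The ratios $W_n(\mathbf 1)/W_n(\mathbf 0)$ are unchanged, and the new nest has ratio at most $2$.*

*Proof.* Put
$$\zeta=\frac{\epsilon}{\sum_ip_i/r_i+\sum_n(1+W_n(\mathbf 1))}.$$
Multiply all existing weights, including the no-purchase weights, by $\zeta^2$. Add a nest $0$ with no-purchase weight $1$ and product weights $\zeta p_i/r_i$. In terms of the original $R_n$ and $W_n$,
$$F(x)=\zeta\,\frac{p^\top x/\sqrt{W_0(x)}+\sum_{n\in[N']}R_n(x)/\sqrt{W_n(x)}}{\sqrt{W_0(x)}+\zeta\sum_{n\in[N']}\sqrt{W_n(x)}}.$$
Both $W_0(x)$ and the denominator lie in $[1,1+\epsilon]$. Hence $(1-2\epsilon)\zeta H\le F\le\zeta H$, which proves the claim. ∎

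In the resulting instances we use $L_n=W_n(\mathbf 0)$ and $U_n=W_n(\mathbf 1)$.

### A.2. Proof of Part (a)

Suppose that such a scheme exists. We may assume that $\delta<1$ and that $\kappa\ge1$ is large enough to cover the time for building the instance. Let $s=\lceil1/\delta\rceil$. Fix $k\ge3$ and an integer $b\ge2\kappa(k+1)/\delta^2$.

*Nests.* Given a $k$-CNF formula with $\nu$ variables, split the variables into $b$ blocks of size at most $\lceil\nu/b\rceil$. Let $\lambda=2^{\lceil\nu/(bs)\rceil}$. Encode each assignment to a block injectively by $s$ digits in $\{0,\dots,\lambda-1\}$. Append a check digit in $\{0,\dots,s\lambda\}$ that makes the digits sum to $s\lambda$.

Create one nest for each digit position of each block, so $N'=b(s+1)$. Set
$$M=N'+\binom bk,\qquad Q=16(M+1)^2,\qquad v_{0n}=1/Q .$$

*Products.* There are $M$ groups of products.

- Each nest has a group of *anchors*, one for each level $j\in\{0,\dots,s\lambda\}$. The anchor has weight $Q^{2j}$ in that nest and revenue $Q^{-j}$.
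- Each set of $k$ blocks has a group of *witnesses*, one for each assignment to those blocks that satisfies all clauses contained in them. In each nest of those blocks, the witness has weight $Q^{2j-1}$, where $j$ is the corresponding digit. Its revenue is $Q^{-s\lambda-1}$.

All other weights are zero. If a group is empty, the formula is unsatisfiable and we stop.

*The knapsack constraint.* For $g\in[M]$, let $e_g=(M+1)^M+(M+1)^{g-1}$. Put $E=\sum_ge_g$ and $K=bs\lambda+1$. A product in group $g$ has $p_i=(M+1)e_g$. Its size is $Ke_g$, plus its level if it is an anchor. The budget is $KE+K-1$.

Suppose that a feasible $x$ offers $n_g$ products from group $g$, and let $e(x)=\sum_gn_ge_g$. Then $e(x)\le E<(M+1)^{M+1}$, so at most $M$ products are offered. The digits of $e(x)$ in base $M+1$ are therefore $n_1,\dots,n_M$ and $\sum_gn_g$. Thus $e(x)=E$ exactly when $x$ offers one product from each group. In that case the anchor levels sum to at most $bs\lambda$.

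*Consistency.* Call a feasible $x$ *consistent* if $e(x)=E$ and every digit of every offered witness is at most the level of the anchor in the same nest.

A consistent assortment yields a satisfying assignment. Each block occurs in an offered witness, so its anchor levels sum to at least $s\lambda$. The budget forces equality in every block. Every witness digit then equals the corresponding anchor level, so the witnesses agree on shared blocks. Each clause lies within some $k$ blocks and is therefore satisfied.

*The gap.* Let $H_0=(M+1)E+N'$. An offered product contributes at most $r_i\sqrt{a_{in}}$ to $R_n/\sqrt{W_n}$. This bound is $1$ for an anchor and at most $1/Q$ per nest for a witness. So each product contributes at most $1$ over all nests, and all offered witnesses together contribute at most $MN'/Q\le1/16$.

If $e(x)<E$, then $H(x)\le(M+1)(E-1)+M<H_0-1/2$.

If $e(x)=E$ but $x$ is inconsistent, some anchor of level $j$ shares its nest with weight at least $Q^{2j+1}$. That anchor contributes at most $Q^{-1/2}\le1/4$. Hence $H(x)\le H_0-3/4+1/16<H_0-1/2$.

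If the formula is satisfiable, offer the anchors and witnesses of a satisfying assignment. This assortment is feasible, and a nest with digit $j$ has $W_n\le Q^{2j}(1+(M+1)/Q)$. Hence
$$H(x)\ge H_0-N'(M+1)/Q\ge H_0-1/16 .$$

Apply Lemma 4 with $\epsilon=1/(12H_0)$. For a satisfiable formula, the scheme returns an assortment with $H\ge H_0-1/16-1/4$, which must be consistent. Checking consistency therefore decides satisfiability.

*Running time.* The numbers $N$ and $\epsilon$ depend only on $k$, $s$ and $b$. There are $O(2^{k\nu/b})$ products and each number has $O(\lambda)$ bits, so $|I|=O(2^{(k+1)\nu/b})$. Each original nest has $\Lambda_n=O(\lambda)$, and the extra nest has $\Lambda_0\le2$. Thus
$$\Lambda=O(\lambda^{b(s+1)})=O(2^{(1+\delta)\nu}).$$
The total time is
$$O\big(2^{(1-\delta^2+\kappa(k+1)/b)\nu}\big)=O\big(2^{(1-\delta^2/2)\nu}\big).$$
Since $k$ was arbitrary, this contradicts SETH. ∎

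### A.3. Proofs of Parts (b) and (c)

Take a 3-CNF formula with $\mu$ clauses, each with three literal positions. For each clause $S$, create seven elements: $S$ itself, and $(S,j)$ and $(S,j)'$ for $j=1,2,3$. Create two kinds of products.

- For each variable and truth value, one product covers $(S,j)'$ for every occurrence of the variable. It also covers $(S,j)$ for each occurrence that this value makes false.
- For each clause $S$ and nonempty $J\subseteq\{1,2,3\}$, one product covers $S$ and the elements $(S,j)$ with $j\in J$.

Each element is covered by at most seven products. A satisfying assignment gives an assortment that covers every element exactly once, by taking $J$ to be the true positions of each clause.

Conversely, given any assortment, set a variable to true exactly when its "true" product is offered. Suppose that all seven elements of $S$ are covered once. Then each variable of $S$ has exactly one offered product, and it agrees with the assigned value. Some product $(S,J)$ is also offered, and the literals in $J$ cannot be false. So $S$ is satisfied.

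Split the clauses into $N'\le\mu$ nonempty blocks, each with at most $b=\lceil\mu/N'\rceil$ clauses. Number the elements of block $n$ from $0$, and let $\operatorname{cov}_j(x)$ count the offered products that cover element $j$. Define the linear form
$$y_n(x)=\frac{\sum_j8^j\operatorname{cov}_j(x)}{\sum_j8^j}\in[0,7].$$
If every element of the block is covered once, then $y_n(x)=1$. Otherwise, uniqueness of base-8 expansions gives $|y_n(x)-1|\ge8^{-7b}$.

Set $W_n=1+y_n$, $r_i=1$ and $p=0$. Impose the knapsack constraint $\sum_ny_n(x)\le N'$, scaled to integers. Then $W_n\in[1,8]$ and $H=\sum_n\phi(y_n)$, where $\phi(y)=y/\sqrt{1+y}$. On $[0,7]$, the function $\phi$ is increasing and
$$\phi''(y)=-\tfrac14(1+y)^{-3/2}-\tfrac34(1+y)^{-5/2}\le-\tfrac1{100}.$$
Taylor's theorem at $y=1$ and the knapsack constraint give
$$H(x)\le\frac{N'}{\sqrt2}-\frac1{200}\sum_n(y_n(x)-1)^2 .$$

If the formula is satisfiable, the maximum of $H$ is $N'/\sqrt2$. By Lemma 4, a $(1-\epsilon)$-approximation for the CNL instance then returns $x$ with $\sum_n(y_n(x)-1)^2\le600\epsilon N'$. Under the corresponding assignment, the number of blocks that contain a violated clause is at most
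$$600\,\epsilon\,N'\,8^{14b}.\tag{8}$$

*Part (b).* Fix $N\ge2$. Let $N'=N-1$ and $\epsilon=8^{-14b}/(601N')$. Then (8) is less than one, so the scheme finds a satisfying assignment whenever one exists. The instance has length polynomial in $\mu$, and $1/\epsilon=O(2^{84\mu/N})$. A running time of $\epsilon^{-\delta N}\operatorname{poly}(|I|)$ would solve 3-SAT in time $2^{84\delta\mu}\operatorname{poly}(\mu)$. This contradicts ETH for $\delta=\delta_0/85$.

*Part (c).* Let $N'=\mu$, so $b=1$. Fix a rational $\epsilon_0$ with $0<\epsilon_0\le\beta_08^{-14}/601$. For a satisfiable formula, (8) gives an assignment that violates fewer than $\beta_0\mu$ clauses. A $(1-\epsilon_0)$-approximation therefore distinguishes the two cases of Gap-ETH. Since $N=\mu+1$, the first claim follows with $\delta=\delta_0/2$.

For the second claim, suppose that time $O(|I|^\kappa)$, with $\kappa\ge1$, suffices whenever $N\le\bar N(m)$. For large $\mu$, add products whose size exceeds the budget until $m=2^{\lceil\delta_0\mu/(2\kappa)\rceil}$. These products are never offered, so the bounds $L_n$ and $U_n$ remain valid. Since $\bar N(m)/\log m\to\infty$, we have $N=\mu+1\le\bar N(m)$ for large $\mu$. The algorithm then takes time $2^{\delta_0\mu/2}\operatorname{poly}(\mu)$, which contradicts Gap-ETH. ∎
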